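# Hypothesis Consistency: Selecting a Gaussian Mixture Kernel Is Minimax Optimal on Closed Manifolds, Even Without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of approximate kernel selection measures how well a selection criterion is approximated, but not how well the selected kernel predicts. We study the second question for the regularized empirical risk criterion, minimized over all mixtures of Gaussian kernels. We assume bounded labels, a noise variance bounded below, and an input density bounded above and below on an unknown smooth compact $d$-dimensional manifold without boundary. For every smoothness $s>0$, the hypothesis selected from $l$ examples attains the minimax rate $l^{-2s/(2s+d)}$, with no logarithmic factor. This holds for every regularization parameter $0\le\mu\le1/l$. At $\mu=0$ the method has no tuning parameter and interpolates the noisy labels. The rate is retained when the criterion is minimized only to the same accuracy, which a Nyström approximation with $l^{d/(2s+d)+\delta}$ columns achieves for any fixed $\delta>0$. For general $d$-regular input distributions, including the uniform distribution on a cube, the clipped hypothesis attains the same rate up to logarithms for Hölder smoothness $s\le d/2$.

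## 1 Introduction

The kernel determines what a kernel method can learn, so it is natural to let the data choose it. One of the oldest rules minimizes the regularized empirical risk over the kernel as well as over the hypothesis [15,17]. For the squared loss this leads to the criterion
$$\mathcal C_1(K)=\mu\,y^T(K+\mu lI)^{-1}y,$$
where $K$ is the kernel matrix, $y$ is the label vector and $\mu$ is the regularization parameter.

Ding and Liao [8] introduced approximate consistency to describe when such a criterion survives the replacement of $K$ by a cheaper matrix. They left *hypothesis consistency* for future work: do the approximately and the accurately selected kernels give nearly the same hypothesis? There is also a prior question, namely whether the accurately selected hypothesis is any good.

There are reasons to doubt that it is. The criterion uses the training data twice, and has neither a validation set nor a log-determinant term. Its known error bounds are polynomially slower than the minimax rate, and say nothing when $\mu\le1/l$. As $\mu\to0$ the hypothesis interpolates the noise, and interpolation with standard kernels is inconsistent in fixed dimension [6,19].

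In this paper, we show that on closed manifolds the criterion is nevertheless statistically optimal, provided that the candidates are all mixtures of Gaussian kernels. It adapts to the smoothness, the manifold, its dimension and the noise level, and it needs no regularization. We also give an accuracy at which approximate selection inherits this guarantee. Mixing is essential: with $\mu=1/l$, the same criterion can be inconsistent when it must choose a single Gaussian width.

Section 2 discusses related work, and Section 3 describes the selection scheme. Section 4 states the results on hypothesis consistency. Section 5 describes the selected kernel, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work and Contributions

Minimizing the regularized risk over a convex set of kernels goes back to Lanckriet et al. [15] and Micchelli and Pontil [17]. The latter treat Gaussian mixtures and derive the optimality conditions that we use. Error bounds for learning Gaussian kernels by this criterion appear in [18,25]. They require a suitably chosen $\mu\gg1/l$ and do not reach the minimax rate. The analysis of approximate consistency begun in [8] was continued in [9,10].

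Gaussian kernels attain optimal or nearly optimal adaptive rates when their parameters are chosen by a separate device, such as hold-out validation [11,14,16] or a prior on the width [24]. The results of [14,24] also adapt to intrinsic dimension.

Minimum norm interpolation in fixed dimension is inconsistent for Laplace and other Sobolev kernels, even with a freely chosen width [6,19]. Optimal interpolating estimators have been constructed from singular smoothing kernels [3], and made adaptive by aggregation [7]. The closest work is that of Haas et al. [13]. They show that kernel interpolation can be benign if a narrow spike is added to a smooth kernel. There the smooth kernel, the height of the spike and its width are chosen by the analyst.

We prove that the classical criterion finds such a kernel by itself, and tunes it to the optimal rate. To our knowledge, this is the first minimax guarantee for learning a Gaussian kernel through this criterion alone. We also know of no earlier minimum norm interpolant, for a norm that is independent of the sample size, that is minimax optimal for every smoothness in fixed dimension.

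Two further ideas come from elsewhere. First, a quadratic criterion with a free multiple of the identity is a form of the square-root lasso [1,4]. The usual analysis of that estimator needs a penalty that exceeds the dual norm of the noise by a constant factor. Here the penalty is fixed exactly at the mean noise level, so that analysis does not apply. Second, comparing Gaussian kernels with the heat kernel is standard in manifold learning [2].

## 3 Kernel Selection over Gaussian Mixtures

Let $(x_1,y_1),\dots,(x_l,y_l)$ be independent and identically distributed. The input distribution $P$ has compact support $\mathcal X\subset\mathbb R^p$, and $f^*(x)=\mathbb E[y_1\mid x_1=x]$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$, so $\|f-f^*\|_P^2$ is the excess expected error of $f$.

Let $\kappa_\gamma(x,x')=\exp(-\gamma|x-x'|^2)$ for $0\le\gamma<\infty$, and let $\kappa_\infty(x,x')=\mathbf 1[x=x']$. The candidate kernels are
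$$\kappa_\theta=\int\kappa_\gamma\,d\theta(\gamma),\qquad\theta\text{ a probability measure on }[0,\infty].$$
By Schoenberg's theorem [21], they include all continuous radial kernels with unit diagonal that are positive definite in every dimension. The kernel matrices are denoted by $K_\gamma$ and $K_\theta$.

For $\mu\ge0$, the hypothesis and the criterion are
$$f_\theta=\sum_i\big[(K_\theta+\mu lI)^{-1}y\big]_i\,\kappa_\theta(x_i,\cdot),\qquad
\mathcal C(\theta)=\frac{1+\mu l}{l}\,y^T(K_\theta+\mu lI)^{-1}y .$$
For $\mu>0$, $\mathcal C$ is a multiple of $\mathcal C_1$ and selects the same kernel. For $\mu=0$, it selects the interpolant of smallest norm among all the candidate reproducing kernel Hilbert spaces (RKHSs). A singular matrix is given the value $\infty$.

The criterion is convex in $\theta$. Under our assumptions the inputs are almost surely distinct, and the labels are not all equal, except with exponentially small probability. Then a minimizer $\hat\theta$ exists by compactness. We call
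$$\varepsilon(\theta)=\mathcal C(\theta)-\mathcal C(\hat\theta)$$
the *selection error*. The point $\gamma=\infty$ only closes the candidate set. Finite mixtures of ordinary Gaussians have arbitrarily small selection error, so the results below also cover smooth interpolants.

## 4 Hypothesis Consistency

We say that an event holds *with high probability* if its probability tends to one as $l\to\infty$. Constants may depend on the constants in the assumptions, on $p$ and on $\mathcal X$, but not on $l$, $\mu$ or $\theta$.

**Definition 1.** A selection procedure with output $\tilde\theta$ is *hypothesis consistent at rate* $r_l$ if, with high probability,
$$\|f_{\tilde\theta}-f_{\hat\theta}\|_P^2+\|f_{\hat\theta}-f^*\|_P^2\le Cr_l .$$

The first term is the comparison proposed in [8]. The second requires the accurate hypothesis to be close to the target. We use the following two assumptions throughout.

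**Assumption 1.** Almost surely, $|y_1|\le1$ and $\operatorname{Var}(y_1\mid x_1)\ge\sigma^2>0$.

**Assumption 2.** $P$ is $d$-regular for some $d>0$. That is, $c\,h^d\le P\{x':|x'-x|\le h\}\le Ch^d$ for all $x\in\mathcal X$ and $0<h\le1$.

The noise may depend on the input, so noisy binary labels are included.

### 4.1 Hypothesis Consistency on Closed Manifolds

Let $\mathcal M\subset\mathbb R^p$ be a connected compact $C^\infty$ submanifold of dimension $d$ without boundary. Let $\Delta$ be its Laplace–Beltrami operator, with orthonormal eigenfunctions $-\Delta\phi_k=\omega_k^2\phi_k$. Let $\Pi_\Omega$ be the projection onto the frequencies $\omega_k\le\Omega$.

**Assumption 3.** $P$ has a density on $\mathcal M$ that lies between two positive constants. For some $s>0$, $\|f^*-\Pi_\Omega f^*\|_{L^2(\mathcal M)}\le C\Omega^{-s}$ for all $\Omega\ge1$.

This implies Assumption 2. The smoothness condition holds on Sobolev and Hölder balls of order $s$. The following theorem is our main result. It is proved in Appendix B.

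**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $0\le\mu\le1/l$. For every $C_0$ there is a constant $C$ such that, with high probability, every $\theta$ with $\varepsilon(\theta)\le C_0\,l^{-2s/(2s+d)}$ satisfies*
$$\|f_\theta-f^*\|_P^2\le C\,l^{-2s/(2s+d)} .$$

This is the minimax rate of nonparametric regression [12,22]. The procedure uses none of $s$, $d$, $\mathcal M$ and $\sigma$.

If an approximate criterion is uniformly within $\epsilon$ of $\mathcal C$, its minimizer has selection error at most $2\epsilon$. Thus uniform approximate consistency at the minimax rate implies hypothesis consistency at that rate.

The Nyström method does not need uniform accuracy, because it can only increase the criterion. Define $\tilde{\mathcal C}(\theta)$ by replacing the summand $\int_{[0,\infty)}K_\gamma\,d\theta$ of $K_\theta$ with its Nyström approximation from the first $c$ columns, without further rank truncation. The summand $\theta(\{\infty\})I$ is kept.

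**Theorem 2.** *Under the conditions of Theorem 1, fix $\delta>0$ and let $l^{d/(2s+d)+\delta}\le c\le l$. Then any procedure that minimizes $\tilde{\mathcal C}$ to within $1/l$ is hypothesis consistent at rate $l^{-2s/(2s+d)}$.*

As in [8], the approximation is used for selection, and the hypothesis is then trained with the selected kernel. The proof is in Appendix B.

### 4.2 Hypothesis Consistency for Regular Distributions

For a function $g$ on $\mathcal X$, let $\|g\|_{\mathcal K}$ be the least number such that
$$\Big|\sum_i\beta_ig(t_i)\Big|\le\|g\|_{\mathcal K}\,\sup_\gamma\Big(\sum_{i,k}\beta_i\beta_k\kappa_\gamma(t_i,t_k)\Big)^{1/2}$$
for all finite families $t_i\in\mathcal X$, $\beta_i\in\mathbb R$. This norm is at most the RKHS norm of $g$ for every candidate kernel. Put
$$\mathcal A=l^{-1/2}+\inf_g\big\{\|g-f^*\|_P^2+l^{-1/2}\|g\|_{\mathcal K}\big\},$$
and let $\bar f$ denote $f$ clipped to $[-1,1]$.

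**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0\le\mu\le1/l$. With high probability, for all $\theta$,*
$$\|\bar f_\theta-f^*\|_P^2\le(\log l)^C\big(\mathcal A+\varepsilon(\theta)\big).$$
*If $f^*$ is the restriction of a function in a Hölder ball of order $s$ on $\mathbb R^p$, then $\mathcal A\le(\log l)^C\,l^{-\min\{1/2,\;2s/(2s+d)\}}$.*

The theorem allows boundaries and fractal supports. On a cube it gives the minimax rate up to logarithms for $s\le d/2$. The proof is in Appendix A.

## 5 The Selected Kernel

A short calculation shows where the regularization comes from. Let $\mu=0$, and let the noise have constant variance $\sigma^2$. The eigenvalues $\lambda_k$ of $K_\theta$ sum to $l$, so conditionally on the inputs,
$$\mathbb E\,y^TK_\theta^{-1}y=\sigma^2l+f^{*T}K_\theta^{-1}f^*+\sigma^2\sum_k\frac{(1-\lambda_k)^2}{\lambda_k}.$$
The unit diagonal thus creates a complexity penalty, already multiplied by the unknown noise variance. This penalty pushes the kernel matrix towards the identity.

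**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0\le\mu\le1/l$. With high probability, for all $\theta$ and all $\Gamma\ge1$,*
$$\theta([0,\Gamma])\le C\Big(r+\sqrt{r\,\Gamma^{d/2}/l}\Big),\qquad r=\mathcal A\log^3l+\varepsilon(\theta).$$

When $r\to0$, almost all the mass lies on Gaussians much narrower than the typical spacing $l^{-1/d}$ of the inputs. These absorb the noise, and the small remaining mass learns the target. A single Gaussian cannot divide its mass in this way.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\mu=1/l$. There is $c_0>0$ such that the following holds for each fixed distribution with $\|f^*\|_P>0$ and $|f^*|\le c_0$. With high probability, the hypothesis $f$ obtained by minimizing the criterion over single widths $\gamma\in[0,\infty]$ satisfies $\|f-f^*\|_P\ge\frac12\|f^*\|_{L^1(P)}$.*

Both theorems are proved in Appendix A.

## 6 Conclusion

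For noisy bounded labels and densities bounded above and below on closed manifolds, the regularized empirical risk selects a minimax optimal hypothesis from the Gaussian mixtures. It does so even at $\mu=0$, and a sufficiently accurate approximate selection does as well. We have not proved the minimax rate for $s>d/2$ on domains with boundary, where boundary effects may limit the rate. The noiseless case is also not covered.

## Appendix A: Proof of Theorem 3, Theorem 4 and Theorem 5

Let $l$ be large and $L=\log l$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le L^Cb$. For vectors, $|\beta|$ is the Euclidean norm, $\|\beta\|_l=|\beta|/\sqrt l$ and $|\beta|_K^2=\beta^TK\beta$. A function used as a vector stands for its values on the sample. The noise vector is $\xi=y-f^*$.

**Removing the ridge.** Let $\tau=1/(1+\mu l)\in[1/2,1]$, and replace each $\theta$ by $\tau\theta+(1-\tau)\delta_\infty$. The new kernel matrix is $\tau(K_\theta+\mu lI)$, and its interpolant equals the old hypothesis off the sample. We therefore minimize
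$$Q(\theta)=y^TK_\theta^{-1}y\quad\text{subject to}\quad\theta(\{\infty\})\ge1-\tau .$$
Writing $\hat Q=Q(\hat\theta)$, we have $Q(\theta)-\hat Q=l\varepsilon(\theta)$.

**Optimality.** Put $\alpha_\theta=K_\theta^{-1}y$, $\alpha=\alpha_{\hat\theta}$ and $R^2=\max_\gamma|\alpha|_{K_\gamma}^2$. The first order condition says that $\hat\theta$ maximizes $|\alpha|_{K_\theta}^2$ over the feasible $\theta$. Hence $\hat Q=\tau R^2+(1-\tau)|\alpha|^2$. Since $K_\infty=I$ and $\hat Q\le|y|^2$,
$$|\alpha|^2\le\hat Q\le l,\qquad\hat Q\le R^2\le2l. \tag{1}$$
The identity $Q(\theta)=2\alpha^Ty-|\alpha|_{K_\theta}^2+|\alpha_\theta-\alpha|_{K_\theta}^2$ gives
$$l\varepsilon(\theta)\ge|\alpha_\theta-\alpha|_{K_\theta}^2+\int_{[0,\infty)}\big(R^2-|\alpha|_{K_\gamma}^2\big)\,d\theta. \tag{2}$$
Let $B_\gamma=K_\gamma-I$. Taking $\theta=\hat\theta$ in (2) shows that
$$\alpha^TB_\gamma\alpha\ge0\quad\text{for }\hat\theta\text{-almost every }\gamma. \tag{3}$$

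**Levels.** Let $I_0=[0,1]$, $I_j=(4^{j-1},4^j]$ for $j\ge1$, and $N_j=2^{jd}$. Below, $\nu$ is a positive measure of mass at most one. We define $\kappa_\nu$, $K_\nu$ and $B_\nu$ by integration, and put
$$F_\nu\beta=\sum_i\beta_i\kappa_\nu(x_i,\cdot),\qquad b(\nu)=\sum_j\nu(I_j)\sqrt{l/N_j},\qquad t(\nu)=\sum_j\nu(I_j)\,l/N_j .$$
Assumption 2 gives
$$\sup_{x\in\mathcal X}\int\kappa_{4^{j-2}}(x,x')\,dP(x')\lesssim1/N_j. \tag{4}$$
It also gives a partition of $\mathcal X$ into $O(N_j)$ *cells of level $j$*, each of diameter at most $2^{-j}$. By (4) and the Schur test, the integral operator of $\kappa_\nu$ on $L^2(P)$ has norm $O(t(\nu)/l)$. Therefore
$$\|F_\nu\beta\|_P^2\lesssim t(\nu)\,|\beta|_{K_\nu}^2/l. \tag{5}$$

**Splitting at level $j$.** Let $\theta^-$ and $\theta^+$ be the restrictions of $\theta$ to $[0,4^j]$ and $(4^j,\infty]$. Put $a=\theta([0,4^j])$ and $f^\pm=F_{\theta^\pm}\alpha_\theta$. The function $f^-$ has norm at most $\sqrt{Q(\theta)}$ in the RKHS of $\kappa_{\theta^-}$. From $y=f^-+K_{\theta^+}\alpha_\theta$ we get
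$$f^--f^*+B_{\theta^+}\xi=a\xi+K_{\theta^+}(\xi-\alpha_\theta).$$
Let $U=\|\xi-\alpha\|_l+\sqrt{\varepsilon(\theta)}$ and $\Lambda=1+t(\theta^+)+\|K_{\theta^+}\|$. By (2), $|\xi-\alpha_\theta|_{K_{\theta^+}}\le\sqrt{\Lambda l}\,U$. Together with (5), this gives
$$\|f^--f^*+B_{\theta^+}\xi\|_l\le2a+\Lambda U,\qquad\|f^+-F_{\theta^+}\xi\|_P\lesssim\Lambda U. \tag{6}$$

**Lemma 1.** *Fix $\eta>0$. The following hold with high probability.*

*(a) For all $j\ge1$ and $\gamma\in I_j$, $\;|\xi^TB_\gamma\xi|+|B_\gamma\xi|\le1+L^2l/\sqrt{N_j}$.*

*(b) For all $j\ge1$ and $\gamma\in I_j$, $\;\|K_\gamma\|\lesssim L+l/N_j$. Moreover, $\|K_\gamma\|\lesssim1$ if $N_j\ge l^{1+\eta}$, and $\|B_\gamma\|\le l^{-7/4}$ if $N_j\ge l^4$.*

*(c) Let $Z_j$ be $l$ minus the number of occupied cells of level $j$. If $N_j\le l^2/L^3$, then $Z_j\gtrsim\min\{l,l^2/N_j\}$.*

*Proof.* The entries of $B_\gamma$ are nonnegative and decrease in $\gamma$. At the start of the first level with $N_j\ge l^4$, their sum has mean $O(l^{-2})$ by (4). Markov's inequality settles this level and all higher ones. There remain $O(L)$ levels.

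(a) Call a symmetric function $\psi$ a *level $j$ function* if $|\psi|\le\kappa_{4^{j-2}}$. Let $\Psi$ be its sample matrix with the diagonal set to zero. Then $\mathbb E(\xi^T\Psi\xi)^2+\mathbb E|\Psi\xi|^2\lesssim l^2/N_j$. For $\gamma\in I_j$,
$$\kappa_\gamma=\kappa_{4^j}+\int_\gamma^{4^j}\psi_u\,\frac{du}{u},\qquad\psi_u=u|x-x'|^2\kappa_u\le\kappa_{u/2}. \tag{7}$$
All functions on the right have level $j$, and $\int_{I_j}du/u=\log4$. So the supremum over $I_j$ of the left side of (a) has mean $O(l/\sqrt{N_j})$. Apply Markov's inequality and a union bound.

(b) Given $x_i$, the $i$th row sum of $B_{4^{j-1}}$ is a sum of independent variables in $[0,1]$, with mean $m\lesssim l/N_j$. It exceeds $u>m$ with probability at most $(em/u)^u$. Take $u=C(L+l/N_j)$, or $u=3/\eta$ when $N_j\ge l^{1+\eta}$, and bound the norm by the largest row sum.

(c) Suppose there are $n$ cells, with probabilities $p_c$. By convexity,
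$$\mathbb EZ_j=\sum_c\big(lp_c-1+(1-p_c)^l\big)\ge\sum_{i=0}^{l-1}\big(1-(1-1/n)^i\big)\gtrsim\min\{l,l^2/n\}.$$
Deleting an input changes $Z_j$ by at most one, and changes it for at most $2Z_j$ inputs. The Efron–Stein inequality gives $\operatorname{Var}Z_j\le2\mathbb EZ_j$. Since $\mathbb EZ_j\gtrsim L^3$, Chebyshev's inequality and a union bound finish the proof. ∎

By (a) and (5), applied to each $\gamma$ and integrated, every $\nu$ on $(1,\infty]$ satisfies
$$l^{-1/2}|\xi^TB_\nu\xi|+\|B_\nu\xi\|_l+\|F_\nu\xi\|_P\lessapprox b(\nu)+l^{-1/2}. \tag{8}$$

**Lemma 2.** *With high probability, every $\theta$ satisfies $Q(\theta)\ge|\xi|^2-CL^3\sqrt l$. Moreover, if $Q(\theta)\le|\xi|^2+lr$ with $r\ge L^3/\sqrt l$, then for all $j\ge0$,*
$$\theta([0,4^j])\lesssim r+\sqrt{rN_j/l}. \tag{9}$$

*Proof.* Let $K$ be positive definite with unit diagonal and eigenvalues $\lambda_k$. Put
$$D(K)=\operatorname{trace}(K^{-1}-I)=\sum_k(1-\lambda_k)^2/\lambda_k .$$
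Condition on the inputs and fix $\theta$. Let $\zeta=l^{-1/2}$ and $K=(1-\zeta)K_\theta+\zeta I$. Then
$$y^TK^{-1}y-|\xi|^2=\xi^T(K^{-1}-I)\xi+2\xi^TK^{-1}f^*+f^{*T}K^{-1}f^* .$$
Since $(K^{-1})_{ii}\ge1$, the first term has mean at least $\sigma^2D(K)$. Also,
$$\|K^{-1}-I\|_F^2\le D(K)/\zeta,\qquad\|K^{-1}-I\|\le1/\zeta,\qquad|K^{-1}f^*|^2\le f^{*T}K^{-1}f^*/\zeta .$$
The Hanson–Wright inequality [20] bounds the deviation of $\xi^TA\xi$ from its mean by $C(\|A\|_F\sqrt u+\|A\|u)$, with probability at least $1-2e^{-u}$. We use Hoeffding's inequality for the linear term. With probability at least $1-4e^{-u}$, we obtain
$$y^TK^{-1}y\ge|\xi|^2+\tfrac12\sigma^2D(K)-Cu\sqrt l. \tag{10}$$

To make this uniform in $\theta$, write $v=4^j|x-x'|^2$ and expand
$$\kappa_\gamma=\sum_{n\ge0}(1-4^{-j}\gamma)^n\,e^{-v}v^n/n!\qquad(\gamma\in I_j).$$
For $j\ge1$ the $n$th term is at most $(3/4)^n$, and for $j=0$ the variable $v$ is bounded. So $O(L)$ terms give entrywise accuracy $l^{-3}$. By Lemma 1(b), all $K_\theta$ then lie within $2l^{-7/4}$, in operator norm, of one linear space of dimension $O(L^2)$.

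These matrices have norm at most $l$, so they admit an $l^{-3/2}$-net of size $e^{O(L^3)}$. Moving to the net changes $y^TK^{-1}y$ and $D(K)$ by at most $\sqrt l$. Hence (10) holds for all $\theta$ with $u=CL^3$. Since $Q(\theta)\ge(1-\zeta)y^TK^{-1}y$,
$$Q(\theta)\ge|\xi|^2+\tfrac14\sigma^2D(K)-CL^3\sqrt l .$$
This proves the first claim. Under the hypothesis of the second, it gives $D:=D(K)\lesssim lr$.

Let $K_c$ be the principal submatrix of $K$ for a cell of level $j$ with $m_c\ge2$ inputs. Its off-diagonal entries are at least $a_0=\theta([0,4^j])/(2e)$. So its largest eigenvalue is at least $1+a_0(m_c-1)$. The corresponding block of $K^{-1}$ dominates $K_c^{-1}$, and thus $D\ge\sum_cD(K_c)$.

There are $n\le\min\{CN_j,Z_j\}$ such cells, and $\sum_c(m_c-1)=Z_j$. Convexity of $v^2/(1+v)$ gives
$$D\ge\frac{a_0^2Z_j^2}{n+a_0Z_j}.$$
If $N_j\le l$, use $a_0Z_j\le D+\sqrt{Dn}$ and $Z_j\gtrsim l$. If $l<N_j\le l^2/L^3$, use $D\ge a_0^2Z_j/2$ and $Z_j\gtrsim l^2/N_j$. Both cases give (9). For larger $N_j$ the right side of (9) exceeds one. ∎

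**Lemma 3.** *With high probability, $\hat Q\le|\xi|^2+CLl\mathcal A$, $\;\|\xi-\alpha\|_l^2\lessapprox\mathcal A$ and $R^2\asymp l$.*

*Proof.* Fix $g$ with $\|g-f^*\|_P^2+l^{-1/2}\|g\|_{\mathcal K}\le\mathcal A$, and let $h=f^*-g$. Markov's inequality gives $|h|^2+|\xi^Th|\le Ll\mathcal A$ with high probability. By (1),
$$\hat Q\le2\alpha^Ty-|\alpha|^2=|\xi|^2-|\xi-\alpha|^2+2\alpha^Tg+2\xi^Th-2(\xi-\alpha)^Th .$$
Here $|\alpha^Tg|\le R\|g\|_{\mathcal K}\lesssim l\mathcal A$. It follows that $\hat Q+\frac12|\xi-\alpha|^2\le|\xi|^2+CLl\mathcal A$. Combine this with the lower bound of Lemma 2, with (1), and with $|\xi|^2\ge\sigma^2l/2$, which holds with high probability. ∎

*Proof (Theorem 4).* By Lemma 3, Lemma 2 applies with $r=L^3\mathcal A+\varepsilon(\theta)$. Removing the ridge changed $\theta([0,\Gamma])$ by a factor of at most two. ∎

*Proof (Theorem 3).* Let $r=\mathcal A+\varepsilon(\theta)$. Because of the clipping, we may assume $r\le1$. Split at a level $j$ with $N_j\asymp lr$. Theorem 4 gives $a\lessapprox r$, and $\theta(I_i)\lessapprox\sqrt{rN_i/l}$ for $i>j$.

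Hence $t(\theta^+)\lessapprox1$, and $\Lambda\lessapprox1$ by Lemma 1(b). Also $b(\theta^+)\lessapprox\sqrt r$, because the levels with $N_i>l^2$ contribute only $O(l^{-1/2})$. Lemma 3 gives $U\lessapprox\sqrt r$. By (6) and (8),
$$\|f^--f^*\|_l+\|f^+\|_P\lessapprox\sqrt r .$$

The function $f^-$ has RKHS norm at most $\sqrt{2l}$. By the reproducing property, its directional derivatives of order $k$ on $\mathbb R^p$ are at most $\sqrt{2l\,(2k)!/k!}\;2^{jk}$. Take the Taylor expansion of order $\lceil L\rceil$ on each cell. This puts $f^-$ uniformly within $1/l$ of a fixed linear space of dimension $n\lesssim N_jL^p$.

For a fixed $n$-dimensional linear space, with probability at least $1-1/l$, all its members $g$ satisfy
$$\|\bar g-f^*\|_P\le2\|\bar g-f^*\|_l+C\sqrt{nL/l};$$
see [12, Theorem 11.2 and the proof of Theorem 11.3]. A union bound covers the $O(L)$ possible levels. Since clipping is a contraction, the first claim follows.

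For the second claim, take a Littlewood–Paley decomposition $f^*=\sum_{j\ge0}g_j$ on $\mathbb R^p$. Here $\|g_j\|_\infty\lesssim2^{-js}$, and $g_j$ has frequencies at most $2^{j+1}$. Dividing by the Fourier transform of the Gaussian on this range gives
$$g_j=2^{jp}\int\kappa_{4^j}(\cdot,v)\,u_j(v)\,dv,\qquad\|u_j\|_\infty\lesssim2^{-js}.$$
Restrict $u_j$ to the $L2^{-j}$-neighborhood of $\mathcal X$, whose volume is $\lessapprox N_j2^{-jp}$. This changes $g_j$ on $\mathcal X$ by $O(l^{-2})$. The resulting function has squared RKHS norm $\lesssim2^{jp}\|u_j\|_{L^2}^2\lessapprox N_j4^{-js}$. Summing over $2^j\le l^{1/(2s+d)}$ gives the bound on $\mathcal A$. ∎

*Proof (Theorem 5).* After removing the ridge, the selected measure is $\theta=(\delta_\gamma+\delta_\infty)/2$. If $\gamma=\infty$, then $f=0$ almost everywhere and we are done. Otherwise let $\gamma\in I_j$.

With high probability $Q(\theta)\le|y|^2\le|\xi|^2+lr$, where $r=2\|f^*\|_P^2\le2c_0\|f^*\|_{L^1(P)}$. For small $c_0$, (9) forces $l/N_j\lesssim r$. Since $K_\theta\succeq I/2$, we have $\sum_i|(\alpha_\theta)_i|\le2l$. Then (4) gives $\|f\|_{L^1(P)}\lesssim l/N_j\lesssim c_0\|f^*\|_{L^1(P)}$. Choose $c_0$ small and use the triangle inequality. ∎

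## Appendix B: Proof of Theorem 1 and Theorem 2

The proof bounds the mass of $\theta$ at each level by the prediction error (Lemma 6). It then bounds the prediction error by $\|\xi-\alpha\|_l$ (Lemma 8). Finally, the optimality condition (3) bounds $\|\xi-\alpha\|_l$.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ now refer to $L^2(\mathcal M)$, whose norm is equivalent to $\|\cdot\|_P$. Put $\rho=l^{-s/(2s+d)}$, and choose $J$ with $2^J\asymp l^{1/(2s+d)}$. Then
$$\rho\asymp2^{-Js}\asymp\sqrt{N_J/l}.$$
Fix an integer $q\ge4s+d$, and fix $\eta>0$ with $l^{-1/2+10\eta}\le\rho\le l^{-10\eta}$. Call $\theta$ *good* if $\varepsilon(\theta)\le C_0\rho^2$.

Let $T_\gamma$ be the integral operator of $\kappa_\gamma$ on $L^2(\mathcal M)$, and let $T_\nu=\int_{[0,\infty)}T_\gamma\,d\nu$. Put $z_\beta=l^{-1}\sum_i\beta_i\delta_{x_i}$. Then $F_\nu\beta=lT_\nu z_\beta$ almost everywhere, and $|\beta|_{K_\gamma}^2=l^2\langle z_\beta,T_\gamma z_\beta\rangle$ for finite $\gamma$.

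Let $S_j=1-4^{-j}\Delta$. We write $T_\gamma=H_\gamma+E_\gamma$, where $H_\gamma=(\pi/\gamma)^{d/2}e^{\Delta/(4\gamma)}$ for $\gamma>1$ and $H_\gamma=0$ for $\gamma\le1$.

We use the standard expansion of the heat kernel $p_t$ [5, Chapter 2]. If $\varrho$ is the geodesic distance between $x$ and $x'$, then uniformly for $0<t\le1$,
$$(4\pi t)^{d/2}p_t(x,x')=e^{-\varrho^2/(4t)}\big(1+O(\varrho+t)\big)+O(t^{d+1}). \tag{11}$$
Taking $x=x'$ and $t=\Omega^{-2}$ gives
$$\sup_x\sum_{\omega_k\le\Omega}\phi_k(x)^2\lesssim\Omega^d\qquad(\Omega\ge1). \tag{12}$$

**Lemma 4.** *For each fixed integer $n\ge0$, all $j\ge0$ and all $\gamma\in I_j$,*
$$\|S_j^nT_\gamma S_j^n\|+\|S_j^nH_\gamma S_j^n\|\lesssim1/N_j,\qquad\|S_j^nE_\gamma S_j^n\|\lesssim2^{-j/2}/N_j .$$

*Proof.* Differentiation in local coordinates bounds the kernel of $S_j^nT_\gamma S_j^n$ by $C\kappa_{\gamma/2}$, so the Schur test applies. The spectral theorem handles $H_\gamma$. This also proves the last bound for $j=0$.

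For $j\ge1$, combine (11) with $c\varrho\le|x-x'|\le\varrho$ and $\varrho^2-|x-x'|^2\lesssim\varrho^3$. The Schur test then gives $\|E_\gamma\|\lesssim2^{-j}/N_j$. Finally,
$$\|S_j^nE_\gamma S_j^n\|^2\le\|E_\gamma\|\,\|S_j^{2n}E_\gamma S_j^{2n}\|,$$
because the left side is an eigenvalue of $E_\gamma S_j^{2n}E_\gamma S_j^{2n}$. ∎

**Lemma 5.** *In (a) and (b), the inputs are arbitrary points of $\mathcal M$, and $|\beta|_{K_\gamma}^2\le Ml$ for all $\gamma\ge4^{j'}$.*

*(a) For $j\ge j'$, $\;\|\Pi_{2^j}z_\beta\|^2\lesssim\|S_j^{-q}z_\beta\|^2\lesssim MN_j/l$.*

*(b) For $\nu$ on $(4^{j'},\infty]$, $\;\|F_\nu\beta\|^2\lesssim M\sum_j\nu(I_j)^2\,l/N_j$.*

*(c) Let $\nu$ be supported on $[0,4^j]$ with $N_j\le l$. Let $\Omega\ge2^jl^{c'}$ for a fixed $c'>0$. Then every $f$ in the unit ball of the RKHS of $\kappa_\nu$ satisfies $\|f-\Pi_\Omega f\|_\infty\le l^{-4}$.*

*Proof.* (a) Write $z=z_\beta$. The first inequality is immediate. Since $\|S_j^{-q}z\|$ increases with $j$, we may assume that $j'$ exceeds a large constant. By (12),
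$$G=\sup_{j\ge j'}\,(l/N_j)\,\|\Pi_{2^j}z\|^2$$
is finite. Summing over dyadic frequency bands gives $\|S_j^{-q}z\|^2\lesssim GN_j/l$ for $j\ge j'$. For $\gamma=4^j$, Lemma 4 gives
$$\|\Pi_{2^j}z\|^2/N_j\lesssim\langle z,H_\gamma z\rangle\le M/l+C2^{-j/2}G/l .$$
Hence $G\le CM+C2^{-j'/2}G$, and so $G\lesssim M$.

(b) Normalize $M=1$ and put $b_j=\nu(I_j)\sqrt{l/N_j}$. By (a) and Lemma 4, the operators $E_\gamma$ contribute $O(\sum_j2^{-j/2}b_j)$ to the norm. For $\gamma\in I_i$ and $\gamma'\in I_j$ with $i\le j$,
$$\langle H_\gamma z,H_{\gamma'}z\rangle\le\|H_{\gamma'}\|\,\langle z,H_\gamma z\rangle\lesssim1/(lN_j).$$
So the operators $H_\gamma$ contribute $O(\sum_{i\le j}2^{-d(j-i)/2}b_ib_j)$ to the squared norm. Apply the Cauchy–Schwarz inequality to both sums.

(c) By Lemma 4, $\|S_j^nf\|^2\le\|S_j^nT_\nu S_j^n\|\lesssim1$ for every fixed $n$. By (12),
$$\|f-\Pi_\Omega f\|_\infty\lesssim\sum_{2^k\ge\Omega}2^{kd/2}4^{-n(k-j)} .$$
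Take $n$ large. ∎

Parts (a) and (b) apply with $M\lesssim1$ in two cases: to $\alpha$ with $j'=0$, by (1), and to $\xi$ with $j'=J$, by Lemma 1(a).

Decomposing $\Pi_{2^J}f^*$ into dyadic bands, (a) also gives $\|\Pi_{2^J}f^*\|_{\mathcal K}\lesssim\sum_{j\le J}2^{j(d/2-s)}$. Thus $\mathcal A\lessapprox\rho^2+l^{-1/2}$, which is polynomially smaller than $\rho$. By Lemma 3, every good $\theta$ satisfies (9) with $r=\rho$. In particular,
$$\theta([0,4^J])\lesssim\rho,\qquad\sum_{N_j\le l^{1+\eta}}\theta(I_j)\lesssim l^{-4\eta}. \tag{13}$$
By Lemma 1(b), any splitting of a good $\theta$ therefore has
$$\Lambda\lesssim1+t(\theta^+). \tag{14}$$

Define
$$b_j=\theta(I_j)\sqrt{l/N_j},\qquad w_j=2^{-q(J-j)_+},\qquad W(\theta)=\Big(\sum_jw_j^2b_j^2\Big)^{1/2}<\infty .$$
For a splitting at any level $j\ge J$, the Cauchy–Schwarz inequality gives
$$b(\theta^+)\lesssim\sqrt L\,W(\theta)+l^{-1/2}. \tag{15}$$

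**Lemma 6.** *With high probability, every good $\theta$ satisfies $W(\theta)\lesssim\|f_\theta-f^*\|+\rho$.*

*Proof.* Let $z=z_\alpha$ and $\varepsilon=\varepsilon(\theta)$. Call a finite $\gamma$ *active* if $|\alpha|_{K_\gamma}^2\ge R^2/2$. By (2) and $R^2\asymp l$, the inactive finite $\gamma$ have total mass $O(\varepsilon)$.

Let $j\ge J/2$. For a constant $m_0$, let $\Pi^{(j)}=\Pi_{2^{j+m_0}}-\Pi_{2^{j-m_0}}$ and $z_j=\Pi^{(j)}z$. If $\gamma\in I_j$ is active, Lemmas 4 and 5(a) give $l\langle z,H_\gamma z\rangle\gtrsim1$. By Lemma 5(a), the frequencies outside the band contribute at most
$$C2^{-m_0d}+C\sup_{v\ge2^{m_0}}e^{-v^2/4}(1+v^2)^{2q}$$
to this quantity. Fix $m_0$ large enough that $l\langle z_j,H_\gamma z_j\rangle\gtrsim1$ for all active $\gamma\in I_j$.

Let $e=z_{\alpha_\theta}-z$. Then $f_\theta=lT_\theta(z+e)$, and $l\langle e,T_\theta e\rangle\le\varepsilon$ by (2). Positivity of $T_\theta$ gives
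$$\langle z_j,f_\theta\rangle+\tfrac12\varepsilon\ge l\,\big\langle z_j,T_\theta(z-\tfrac12z_j)\big\rangle. \tag{16}$$
Every $H_\gamma$ commutes with $\Pi^{(j)}$, so $\langle z_j,H_\gamma(z-\frac12z_j)\rangle=\frac12\langle z_j,H_\gamma z_j\rangle\ge0$. These operators therefore contribute at least $c\,\theta(I_j)-C\varepsilon$ to the right side of (16).

For $\gamma\in I_i$, Lemmas 4 and 5(a) give
$$l\,\big|\langle z_j,E_\gamma(z-\tfrac12z_j)\rangle\big|\lesssim\frac{l\,2^{-i/2}}{N_i}\|S_i^{-q}z_j\|\,\|S_i^{-q}z\|\lesssim2^{-i/2}4^{-q(j-i)_+}\sqrt{N_j/N_i}.$$
Also $\langle z_j,f_\theta\rangle\lesssim\sqrt{N_j/l}\,\|\Pi^{(j)}f_\theta\|$. Multiply (16) by $w_j\sqrt{l/N_j}$, and use $w_j\le2^{q(j-i)_+}w_i$. This gives
$$w_jb_j\lesssim w_j\|\Pi^{(j)}f_\theta\|+\varepsilon w_j\sqrt{l/N_j}+\sum_{i\ge0}2^{-\max\{i,j\}/2}w_ib_i .$$

Now take the $\ell^2$ norm over $j\ge J/2$.

- The bands have bounded overlap and $\|\Pi^{(j)}f^*\|\lesssim2^{-js}$, so the first term gives $O(\|f_\theta-f^*\|+\rho)$.
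- The second term gives $O(\varepsilon/\rho)=O(\rho)$.
- The third term gives $o(1)W(\theta)$, because $\sum_{j\ge J/2}\sum_i2^{-\max\{i,j\}}\to0$.

Finally, $\sum_{j<J/2}w_j^2b_j^2\lesssim l\,2^{-qJ}\lesssim\rho^2$. Absorbing $o(1)W(\theta)$ proves the lemma. ∎

Let $\Omega_0=l^{(1-\eta)/d}$, and let $V$ be the range of $\Pi_{\Omega_0}$. Since $\Omega_0/2^J$ grows polynomially, Markov's inequality gives, with high probability,
$$\|f^*-\Pi_{\Omega_0}f^*\|_l\le\rho. \tag{17}$$

We use the following consequence of (12) and the matrix Chernoff inequality [23]. For $n$ inputs and $0<u<1$, the empirical and population squared norms on the range of $\Pi_\Omega$ agree within a factor $1\pm u$, except with probability $C\Omega^de^{-cu^2n/\Omega^d}$. In particular, $\|v\|_l\asymp\|v\|$ on $V$ with high probability.

The next lemma extends this comparison to the part of the hypothesis that fits the noise. The vector $B_\nu\xi$ evaluates $F_\nu\xi$ at each input with that input's own term removed.

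**Lemma 7.** *With high probability, for all $v\in V$ and all $\nu$ on $(1,\infty]$,*
$$\Big|\,\|v+B_\nu\xi\|_l-\|v+F_\nu\xi\|_P\Big|\le l^{-\eta/8}\big(\|v\|+b(\nu)\big)+\rho .$$

*Proof.* By (8), the levels with $N_j>l^{2-2\eta}$ contribute $\lessapprox l^{\eta-1/2}=o(\rho)$ to either norm. The point $\gamma=\infty$ contributes nothing. We discard these parts of $\nu$.

For a level $j$ function $\psi$, put
$$G=\sum_kG_k,\qquad G_k=\sqrt{N_j/l}\;\xi_k\psi(x_k,\cdot),\qquad G^{(i)}=G-G_i .$$
At each fixed $x$, (4) gives $\mathbb EG(x)^2\lesssim1$ and $\mathbb EG(x)^4\lesssim1+N_j/l\lesssim l^{1-2\eta}$. The same bounds hold for $G^{(i)}$. Let $G'$ be another such function, or a fixed member of $V$, in which case we set $G'^{(i)}=G'$. Define
$$\mathcal D(G,G')=\frac1l\sum_i(G^{(i)}G'^{(i)})(x_i)-\int GG'\,dP,\qquad
h_i=(G^{(i)}G'^{(i)})(x_i)-\int G^{(i)}G'^{(i)}dP .$$

The variable $h_i$ is a sum of functions of at most three examples. It has mean zero given all examples other than the $i$th. So its orthogonal Hoeffding decomposition involves only index sets of size at most three that contain $i$. Each such set occurs in at most three of the $h_i$, and therefore
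$$\mathbb E\Big(\sum_ih_i\Big)^2\le3\sum_i\mathbb Eh_i^2. \tag{18}$$

When both functions are random,
$$l\,\mathcal D(G,G')=\sum_ih_i+\int\Big(\sum_iG_iG_i'-2GG'\Big)dP .$$
The integral has expected absolute value $O(1)$. So (18) and the fourth moment bound give $\mathbb E|\mathcal D(G,G')|\lesssim l^{-\eta}$.

When $G'\in V$, we have $l\,\mathcal D(G,G')=\sum_ih_i-\int GG'dP$. Then (12), (18) and Bessel's inequality give
$$\mathbb E\sum_{\omega_k\le\Omega_0}\mathcal D(G,\phi_k)^2\lesssim\Omega_0^d/l=l^{-\eta}.$$

By bilinearity and (7), the resulting first moment bounds also hold for the suprema over the Gaussian kernels of each level. Apply Markov's inequality to the $O(L^2)$ pairs of levels, and use the matrix Chernoff inequality on $V$. Expanding the squares, we find that with high probability, for all $v$ and $\nu$,
$$\Big|\,\|v+B_\nu\xi\|_l^2-\|v+F_\nu\xi\|_P^2\Big|\le l^{-\eta/4}\big(\|v\|+b(\nu)\big)^2 .$$
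Take square roots. ∎

**Lemma 8.** *With high probability, every good $\theta$ satisfies $\|f_\theta-f^*\|\lesssim\|\xi-\alpha\|_l+\rho$.*

*Proof.* Write $X=\|f_\theta-f^*\|+\rho$ and $U_0=\|\xi-\alpha\|_l+\rho$. By Lemma 6, $W(\theta)\lesssim X$. Split at a level $j$ with $N_j\asymp l^{1-2\eta}$.

From (9) with $r=\rho$ we get $t(\theta^+)\lesssim\sqrt{\rho l/N_j}\lesssim1$. So $\Lambda\lesssim1$ by (14). By (13),
$$a\lesssim\rho+\sum_{J<i\le j}b_i\sqrt{N_i/l}\lesssim\rho+l^{-\eta}X .$$

Let $v=\Pi_{\Omega_0}(f^--f^*)$. By Lemma 5(c), Assumption 3 and (17), $v$ is within $O(\rho)$ of $f^--f^*$ in both $\|\cdot\|$ and $\|\cdot\|_l$. Thus (6) becomes
$$\|v+B_{\theta^+}\xi\|_l\lesssim U_0+l^{-\eta}X,\qquad\|f_\theta-f^*-(v+F_{\theta^+}\xi)\|\lesssim U_0 .$$
Lemma 5(b) gives $\|F_{\theta^+}\xi\|\lesssim X$, and hence $\|v\|\lesssim X+U_0$. By (15), $b(\theta^+)\lesssim\sqrt L\,X$. Lemma 7 now yields
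$$X\lesssim U_0+l^{-\eta/8}\sqrt L\,X,$$
and the last term can be absorbed. ∎

*Proof (Theorem 1).* By Lemma 8, it suffices to prove
$$\|\xi-\alpha\|_l\lesssim\rho. \tag{19}$$
Split $\hat\theta$ at level $J$. Then $a\lesssim\rho$ by (13). Put
$$g=f^--f^*,\qquad\beta=(1-a)\alpha,\qquad B=B_{\hat\theta^+}/(1-a),\qquad e=\xi-\beta .$$
Let $X=\|f_{\hat\theta}-f^*\|+\rho$ and $Y=\|e\|_l$. Since $\|\alpha\|_l\le1$, Lemmas 6 and 8 give
$$W(\hat\theta)\lesssim X\lesssim Y+\rho. \tag{20}$$

The interpolation equations read $e=g+B\beta$. We have $\beta^TB\beta\ge0$ by (3), and $B\succeq-I$ because $K_{\hat\theta^+}\succeq0$. Expanding $\xi^TB\xi$ with $\xi=\beta+e$ therefore gives $2e^TB\beta\le\xi^TB\xi+|e|^2$. Since $|e|^2=e^Tg+e^TB\beta$, we obtain
$$Y^2\le\frac2l\,e^Tg+\frac1l\,\xi^TB\xi. \tag{21}$$
By (8) and (15), the last term is $\lessapprox X/\sqrt l$, and hence $O(\rho X)$.

It remains to bound $e^Tg$. Lemma 5(b) gives $\|f^+\|\lesssim X$, so $\|g\|\lesssim X$. Let $g_1=\Pi_{2^{J+m}}g$ for a constant $m$ to be chosen. The implied constants below do not depend on $m$. Lemma 5(a), applied to $\xi$ and to $\alpha$, gives
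$$|e^Tg_1|/l\le\|\Pi_{2^{J+m}}z_e\|\,\|g\|\lesssim2^{md/2}\rho X .$$

Let $f_i=l\int_{I_i}T_\gamma z_\alpha\,d\hat\theta$, so that $f^-=\sum_{i\le J}f_i$. Lemmas 4 and 5(a) give $\|S_i^qf_i\|\lesssim b_i$. Therefore
$$\|g-g_1\|\lesssim\rho+\sum_{i\le J}4^{-q(J+m-i)}b_i\lesssim\rho+4^{-m}X .$$
The same bound holds for $\|g-g_1\|_l$. This follows from the norm equivalence on $V$, Lemma 5(c) and (17).

Substituting into (21) gives
$$Y^2\lesssim2^{md/2}\rho X+Y\big(\rho+4^{-m}X\big).$$
Insert (20), and fix $m$ large enough to absorb the term $4^{-m}Y^2$. What remains is $Y^2\lesssim\rho(Y+\rho)$. So $Y\lesssim\rho$, which proves (19). ∎

*Proof (Theorem 2).* A Nyström approximation is dominated by the original matrix, so $\tilde{\mathcal C}\ge\mathcal C$. By Theorem 1, it suffices to find one $\theta_0$ with $\tilde{\mathcal C}(\theta_0)\le\mathcal C(\hat\theta)+O(\rho^2)$.

Split $\hat\theta$ at a level $j$ with $N_j\asymp N_Jl^{\delta/3}$. Let $\theta_0=\hat\theta^-+(1-a)\delta_\infty$, which is feasible, and let $B=B_{\hat\theta^+}$. By (9), $a\le1/2$, so $K_{\theta_0}=K_{\hat\theta}-B\succeq I/2$.

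The preceding proof shows that $W(\hat\theta)\lesssim\rho$. This has three consequences.

- We have $t(\hat\theta^+)\lesssim\rho\sqrt{l/N_j}\lesssim1$, so $\|B\|\lesssim1$ by (14).
- Lemmas 5(b) and 7, with (15), give $\|B\xi\|_l\lesssim\rho$.
- The bounds (8) and (15) give $|\xi^TB\xi|\lesssim l\rho^2$.

Writing $\alpha=\xi-(\xi-\alpha)$ and using (19), we conclude that
$$Q(\theta_0)-\hat Q=\alpha^TB\alpha+(B\alpha)^TK_{\theta_0}^{-1}B\alpha\lesssim l\rho^2 .$$

Finally, consider the Nyström error of $K_{\hat\theta^-}$. It is positive semidefinite. Its $i$th diagonal entry is the supremum of $f(x_i)^2$ over the functions $f$ in the RKHS unit ball that vanish at $x_1,\dots,x_c$.

Take $\Omega^d=N_Jl^{2\delta/3}$. By Lemma 5(c), $|\Pi_\Omega f|\le l^{-4}$ at these $c$ inputs. Since $c/\Omega^d\gtrsim l^{\delta/3}$, the matrix Chernoff inequality gives $\|\Pi_\Omega f\|\lesssim l^{-4}$ for all such $f$, with high probability. By (12), $\|f\|_\infty\le l^{-3}$.

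The Nyström error thus has norm at most $l^{-5}$. Both $K_{\theta_0}$ and its approximation dominate $I/2$, so $\tilde{\mathcal C}(\theta_0)-\mathcal C(\theta_0)\lesssim l^{-5}$. ∎
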